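\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\bPhi}{\bar{\Phi}}

\begin{document}

\title{The exact sparsity boundary and rate for consistent FDR estimation in adaptive multiple testing of Normal means under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the false discovery proportion (FDP) of an adaptive single-step procedure for testing $m$ Normal means, when the absolute correlations have average $O(m^{-\beta})$ and maximum at most $\rho$. Chen showed that this FDP consistently estimates the false discovery rate (FDR) when a positive proportion of the hypotheses is rejected. We determine how few rejections suffice. If at least $m^{1-s}$ hypotheses are rejected, consistency holds for $s<\beta/\rho$, and beyond this boundary the FDP can have a non-degenerate limit law. For $\rho=1$ the statistics need only be pairwise Normal, and for $\rho<1$ the null statistics are taken to be jointly Normal. Inside the boundary we find the exact exponent of the worst-case rate of convergence, prove a strong law, and treat one-sided and bounded nulls with unequal null means. For Normal statistics, our method raises the admissible number of strongly correlated neighbours of a statistic from the second-moment value $m^{(1-\rho)/(1+\rho)}$ to $m^{1-\rho}$, and the latter exponent is optimal. No factor, block or eigenvalue assumption is made.
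\end{abstract}

\tableofcontents

\section{Introduction}

We consider simultaneous tests on the means of $m$ dependent Normal random variables. An adaptive single-step multiple testing procedure (MTP) estimates the proportion of false nulls and then uses the largest rejection threshold at which an estimate of the false discovery rate (FDR) does not exceed the nominal level \cite{BH,STS}. The FDR describes a single experiment only if the false discovery proportion (FDP) concentrates around it. Chen \cite[Theorem 2.2]{Chen} proved such concentration for pairwise Normal statistics with a principal correlation structure (PCS), meaning that their average absolute correlation is $O(m^{-\beta})$. That theorem needs a positive proportion of rejections, identically distributed null p-values, and a limiting p-value distribution that crosses the rejection line transversally. Limit laws for the FDP in related Gaussian models are given in \cite{DR,KO}.

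In sparse problems the proportion of rejections tends to zero, and an ordinary law of large numbers for the p-values no longer suffices \cite{GF}. The closest result that we know for this case is due to Liu and Shao \cite[Section 4]{LS}, who work with $t$-statistics. They bound all correlations by some $\rho<1$ and allow each statistic $m^{\zeta}$ strongly correlated neighbours, where $\zeta<(1-\rho)/(1+\rho)$. This exponent comes from the variance of the number of false rejections. It goes back to Berman's work on Gaussian maxima \cite{Berman} and appears again in the recent study \cite{DD}. Other recent papers \cite{Lei,SG} ask by what factor Gaussian dependence can inflate the FDR, which is a different question from concentration of the FDP.

The variance, however, can be dominated by rare events. When the statistics have an explicit representation by independent factors, such events can be removed by truncating the factors. This is done for the random energy model in \cite{BKL,BBM} and for the maximum of a particular Gaussian field in \cite{HJPQ}. A general correlation matrix offers no such factors. We give a substitute for truncation that works for every correlation matrix.

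\subsection{Summary of main contributions}

Suppose that the MTP makes at least $m^{1-s}$ rejections. Firstly, we show that its FDP consistently estimates its FDR when $s<\beta/\rho$; a second-moment argument gives only $s<\beta(1+\rho)/(2\rho)$. We need no limiting p-value distribution and no condition on the dependence of the non-null statistics. The result has versions for composite nulls and for almost sure convergence. Secondly, we show that the boundary $\beta/\rho$ cannot be moved. Thirdly, we determine the worst-case rate of convergence up to a factor $m^{o(1)}$. As consequences, we replace the exponent $(1-\rho)/(1+\rho)$ by the optimal $1-\rho$ for Normal statistics, and we enlarge the range of sparsity in which a tail count is known to estimate the proportion of false nulls.

The proofs rest on two lemmas. The first uses positive semidefiniteness to cover the large entries of a sparse correlation matrix by small blocks with little overlap. The second compares each block with an equicorrelated block up to a stopping time. Together they show that independent equicorrelated blocks are least favourable on the polynomial scale.

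\subsection{Notations and conventions}

We write $\phi$ and $\Phi$ for the standard Normal density and distribution function, $\bPhi=1-\Phi$, and $x_t=\bPhi^{-1}(t)$. Further, $y_+=\max\{y,0\}$, $|B|$ is the cardinality of a set $B$, and $\|\mathbf{R}\|_1=\sum_{i,j}|\rho_{ij}|$ for a matrix $\mathbf{R}=(\rho_{ij})$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. Positive constants $C$ and $c$ may change from line to line and depend on fixed parameters, but never on $m$. Unless stated otherwise, means and covariances may change with $m$.

\subsection{Organization of article}

Section \ref{secModel} describes the model and states the results on the FDP. Section \ref{secFluct} gives the underlying bound for the number of false rejections and two applications. Section \ref{secDisc} is a discussion, and the appendix contains the proofs.

\section{Adaptive multiple testing with few rejections}\label{secModel}

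\subsection{Hypotheses, p-values and dependence}

Let $z_i\sim\mathcal{N}(\mu_i,\sigma_i^2)$ for $1\le i\le m$, with known $\sigma_i>0$, and test $H_{i0}:\mu_i\in\Theta_0$. Let $I_{0,m}$ index the $m_0$ true nulls, and put $\pi_{0,m}=m_0/m=1-\pi_{1,m}$. We use one of
\begin{equation}\label{pval}
p_i=\bPhi\Big(\frac{z_i}{\sigma_i}\Big),\qquad
p_i=\min\Big\{1,\ 2\bPhi\Big(\frac{z_i-b}{\sigma_i}\Big),\ 2\bPhi\Big(\frac{a-z_i}{\sigma_i}\Big)\Big\}.
\end{equation}
The first, one-tailed p-value serves for the point null $\Theta_0=\{0\}$ and for a one-sided null $\Theta_0\subseteq(-\infty,0]$. The second, two-tailed p-value serves for a bounded null $\Theta_0\subseteq[a,b]$ and, with $a=b=0$, for the point null. Left-tailed tests follow by symmetry.

Let $\mathbf{R}=(\rho_{ij})$ be the correlation matrix of $\{z_i\}_{i\in I_{0,m}}$, and let $\beta,\rho\in(0,1]$. We say that \emph{condition $\mathrm{PCS}(\beta,\rho)$} holds if
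\begin{equation}\label{PCS}
m^{-2}\|\mathbf{R}\|_1\le C_0m^{-\beta}\quad\text{and}\quad\max_{i\ne j}|\rho_{ij}|\le\rho
\end{equation}
for a constant $C_0$, and if the null statistics are jointly Normal when $\rho<1$ and pairwise bivariate Normal when $\rho=1$. Thus $\mathrm{PCS}(\beta,1)$ is the dependence assumption of \cite[Theorem 2.2]{Chen}, imposed only on the null statistics.

Let $R_m(t)=\sum_{i=1}^m1_{\{p_i\le t\}}$ and $V_m(t)=\sum_{i\in I_{0,m}}1_{\{p_i\le t\}}$. Given $\alpha\in(0,1)$ and an estimator $\hat\pi_{1,m}\in[0,1]$, the adaptive MTP rejects $H_{i0}$ when $p_i\le\hat\tau$, where
\begin{equation}\label{MTP}
\alpha_m(t)=\frac{(1-\hat\pi_{1,m})\,mt}{\max\{R_m(t),1\}},\qquad
\hat\tau=\sup\{t\in[0,1]:\alpha_m(t)\le\alpha\}.
\end{equation}
For a point null this is the procedure of \cite{Chen}, with the usual convention when $R_m(t)=0$. The case of identically distributed one-sided null p-values in \cite{Chen} reduces to a point null by a common shift of the $z_i/\sigma_i$. Put
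\[
\hat R_m=R_m(\hat\tau),\qquad \FDP_m=\frac{V_m(\hat\tau)}{\max\{\hat R_m,1\}},\qquad q_m=\E[\FDP_m],\qquad \alpha_m^*=\min\{\alpha,\pi_{0,m}\}.
\]
We call $\hat\pi_{1,m}$ \emph{consistent} if $\hat\pi_{1,m}-\pi_{1,m}\to0$ in probability. Such estimators are studied in \cite[Section 3]{Chen}. If $\pi_{1,m}\to0$, one may also take $\hat\pi_{1,m}=0$, which gives the procedure of \cite{BH}.

\subsection{The boundary for consistent FDR estimation}

\begin{theorem}\label{ThmLLN}
Assume $\mathrm{PCS}(\beta,\rho)$ and let $\hat\pi_{1,m}$ be consistent. Suppose that $\hat R_m\to\infty$ in probability and that
\begin{equation}\label{condR}
\Prob(\hat R_m\ge m^{1-s})\to1\quad\text{for some }s\in[0,1]\text{ with }s<\beta/\rho.
\end{equation}
\begin{enumerate}
\item For the point null, $\E|\FDP_m-\alpha_m^*|\to0$, and
\begin{equation}\label{WLLN}
\FDP_m-q_m\to0\quad\text{and}\quad\alpha_m(\hat\tau)-q_m\to0\quad\text{in probability.}
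\end{equation}
\item For a one-sided or bounded null with arbitrary null means, $\E(\FDP_m-\alpha_m^*)_+\to0$. Suppose also that $\liminf\pi_{0,m}>\alpha$ and that, for some non-random $r_m\in[1,m]$,
\begin{equation}\label{condLog}
\ln(em/\hat R_m)/\ln(em/r_m)\to1\quad\text{in probability.}
\end{equation}
Then $\FDP_m-q_m\to0$ in probability.
\item Suppose that $z_1,z_2,\ldots$ is a single sequence and $s<1$. Suppose that, almost surely, $\hat\pi_{1,m}-\pi_{1,m}\to0$ and $\hat R_m\ge m^{1-s}$ for all large $m$. Then \eqref{WLLN} holds almost surely. So does the last conclusion of part 2 if \eqref{condLog} holds almost surely.
\end{enumerate}
\end{theorem}

A positive proportion of rejections implies \eqref{condR} for every small $s>0$. So part 1 with $\rho=1$ contains the conclusions of \cite[Theorem 2.2]{Chen} on the FDP. If $\beta>\rho$, we may take $s=1$, and only $\hat R_m\to\infty$ is required. For $s<1$, the probability in \eqref{condR} tends to one whenever $2m^{1-s}$ of the means lie on a tested side of the null at standardized distance at least $\sqrt{2s\ln m}+\ell_m$, where $\ell_m\to\infty$. Indeed, by Markov's inequality, at least half of their p-values are then below $\alpha m^{-s}$ with probability tending to one.

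Part 2 addresses the composite nulls left open in the discussion of \cite{Chen}. Condition \eqref{condLog} holds if $\hat R_m/m$ has a positive constant limit in probability. It also holds if $\hat R_m=m^{1-s'+o_P(1)}$ for some $s'>0$.

The next theorem shows that $\beta/\rho$ is the exact boundary.

\begin{theorem}\label{ThmFail}
Let $\beta<s<1$ and $s\ge\beta/\rho$, and put $\gamma=\beta/s$. Consider the point null with one-tailed p-values. There are jointly Normal vectors $(z_1,\ldots,z_m)$, whose full correlation matrices satisfy \eqref{PCS}, such that for every consistent $\hat\pi_{1,m}$ we have $\Prob(\hat R_m\ge m^{1-s})\to1$ and
\[
\FDP_m\to\alpha\,\Phi\Big(\frac{\gamma W_+}{\sqrt{1-\gamma}}\Big)\quad\text{in distribution, where }W\sim\mathcal{N}(0,1).
\]
In particular, both assertions in \eqref{WLLN} fail.
\end{theorem}

\subsection{The rate of convergence}

For $0\le s<\beta/\rho$ define
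\begin{equation}\label{kappa}
\kappa_0(s)=\max_{0\le\theta\le1}\Big\{\frac{\beta\theta}{1+\theta}-\frac{s\rho\theta}{1+\rho\theta}\Big\},\qquad
\kappa(s)=\min\Big\{\kappa_0(s),\frac{1-s}{2}\Big\}.
\end{equation}
The derivative in $\theta$ has the sign of $\sqrt\beta(1+\rho\theta)-\sqrt{s\rho}(1+\theta)$. Hence the maximizer is positive, $0<\kappa_0(s)\le\beta/2$, and
\begin{equation}\label{kappaExp}
\kappa_0(s)=\begin{cases}
\dfrac\beta2-\dfrac{\rho s}{1+\rho}&\text{if }s\le\dfrac{\beta(1+\rho)^2}{4\rho},\\[3mm]
\dfrac{(\sqrt\beta-\sqrt{\rho s})^2}{1-\rho}&\text{if }\dfrac{\beta(1+\rho)^2}{4\rho}<s<\dfrac\beta\rho.
\end{cases}
\end{equation}

\begin{theorem}\label{ThmRate}
Consider the point null and let $0<s<\min\{1,\beta/\rho\}$. Under $\mathrm{PCS}(\beta,\rho)$, for every $\varepsilon>0$,
\begin{equation}\label{rateUp}
\E|\FDP_m-\alpha_m^*|\le Cm^{-\kappa(s)+\varepsilon}+\alpha^{-1}\E|\hat\pi_{1,m}-\pi_{1,m}|+\Prob(\hat R_m<m^{1-s}),
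\end{equation}
where $C$ depends only on $\alpha,\beta,\rho,s,\varepsilon$ and $C_0$. Conversely, there are jointly Normal vectors, whose full correlation matrices satisfy \eqref{PCS}, such that with one-tailed p-values and $\hat\pi_{1,m}=\pi_{1,m}$,
\[
\Prob(\hat R_m<m^{1-s})=o(m^{-1})\quad\text{and}\quad\E|\FDP_m-\alpha_m^*|=m^{-\kappa(s)+o(1)}.
\]
\end{theorem}

The rate has three regimes. The exponent $(1-s)/2$ is the sampling error present under independence. The first line of \eqref{kappaExp} is what the variance predicts. In the second line, the typical error is of smaller order than the variance predicts. These two lines correspond to the Gaussian and stable regimes for sums of independent random exponentials \cite{BKL,BBM}. Theorem \ref{ThmRate} shows that no correlation matrix satisfying \eqref{PCS} does worse.

\section{Fluctuations of the number of false rejections}\label{secFluct}

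\subsection{A bound that is uniform in the threshold}

The positive results above follow from a bound on
\[
\Gamma_m(t_0)=\sup_{t_0\le t\le1}\frac{|V_m(t)-\E V_m(t)|}{mt}.
\]

\begin{theorem}\label{ThmUnif}
Assume $\mathrm{PCS}(\beta,\rho)$. Let $s\in[0,1]$ satisfy $s<\beta/\rho$, and let $c_0,\varepsilon>0$. For each of the three types of nulls, uniformly in the null means and in $t_0\in[c_0m^{-s},1]$,
\[
\E\,\Gamma_m(t_0)\le C\,\frac{\ln^2(e+mt_0)}{\sqrt{mt_0}}+Cm^{-\kappa_0(s)+\varepsilon}.
\]
\end{theorem}

\subsection{The admissible number of correlated neighbours}

The method also applies to conditions of the type used in \cite{LS}, which allow all remaining correlations to be only logarithmically small.

\begin{corollary}\label{CorNbr}
Consider the point null, with jointly Normal null statistics and $\max_{i\ne j}|\rho_{ij}|\le\rho<1$. Suppose that each row of $\mathbf{R}$ has at most $m^\zeta$ entries of modulus at least $(\ln m)^{-2-c_1}$, where $c_1>0$ and $0\le\zeta<1-\rho$.
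\begin{enumerate}
\item The conclusions of part 1 of Theorem \ref{ThmLLN} hold whenever $\hat\pi_{1,m}$ is consistent and $\hat R_m\to\infty$ in probability.
\item For one-tailed p-values, if $\pi_{0,m}\to1$, then $V_m(y/m)$ converges in distribution to the Poisson law with mean $y$, for each $y>0$.
\end{enumerate}
For $0<\rho<1$, assertion 1 is false for every $\zeta>1-\rho$.
\end{corollary}

For instance, at $\rho=1/2$ the range $\zeta<1/3$ becomes $\zeta<1/2$. Assertion 2 shows that in the same range the largest standardized null statistic has the Gumbel limit of independent variables.

\subsection{Estimating a sparse proportion of false nulls}

\begin{corollary}\label{CorProp}
Consider the point null with two-tailed p-values. Assume $\mathrm{PCS}(\beta,\rho)$ and let $0<s<\min\{1,\beta/\rho\}$. Suppose that $\min_{i\notin I_{0,m}}|\mu_i|/\sigma_i-\sqrt{2s\ln m}\to\infty$ and that $\pi_{1,m}\ge m^{-\vartheta}$ for some $\vartheta<s+\kappa(s)$. Then $\tilde\pi_{1,m}=m^{-1}R_m(m^{-s})-m^{-s}$ satisfies $\E|\tilde\pi_{1,m}/\pi_{1,m}-1|\to0$.
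\end{corollary}

For unit variances, \cite[Theorem 3.3]{Chen} allows much weaker signals but needs $\vartheta<\beta/2$. For signals of the present size, the results of Jeng \cite{Jeng} give $\vartheta<\max\{s,(s+\beta)/2\}$, without knowledge of $s$ or a bound $\rho$. The range in Corollary \ref{CorProp} is strictly larger whenever $\beta,\rho<1$. We do not claim that it is optimal among all estimators.

\section{Discussion}\label{secDisc}

The boundary and the rate found here are worst-case statements about the procedure \eqref{MTP}. They depend on the correlation matrix only through $\beta$ and $\rho$. In the example of Theorem \ref{ThmFail} the procedure is conservative, so what fails there is estimation of the FDR rather than its control.

Some questions remain. For $\rho<1$ our proof uses joint Normality. Under pairwise Normality alone, Lemma \ref{LmCount} with an empty family gives only the range $s<\beta(1+\rho)/(2\rho)$, and we have not determined the exact boundary in that model. We have not treated the two endpoint cases $s=\beta$, $\rho=1$ and $s=1$, $\beta=\rho$, nor identified the factor $m^{o(1)}$ in the rate.

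\appendix
\section{Proofs}

We use the following standard facts. With $\chi_t=\exp\{-(x_t)_+^2/2\}$, Mills' ratio gives
\begin{equation}\label{chi}
t\le\chi_t\le Ct\sqrt{\ln(e/t)}\qquad(0<t<1).
\end{equation}
The hazard rate $\psi=\phi/\bPhi$ satisfies $0<\psi'<1$ and $x\le\psi(x)\le x_++1$.

Let $(Z,Z')$ be standard bivariate Normal with correlation $r$. Nelson's hypercontractive inequality \cite{Nelson} states that $\|\E[f(Z)\mid Z']\|_{1+\theta}\le\|f(Z)\|_{1+r^2\theta}$ for $\theta>0$. With $\theta=1/|r|$ and H\"older's inequality it gives, for $f_1,f_2$ with values in $[0,1]$,
\begin{equation}\label{hyp2}
\E[f_1(Z)f_2(Z')]\le\{\E f_1(Z)\,\E f_2(Z')\}^{1/(1+|r|)};
\end{equation}
this is trivial for $r=0$. For $g_t(w)=\Prob(\sqrt\rho\,w+\sqrt{1-\rho}\,Z\ge x_t)$ and $W\sim\mathcal{N}(0,1)$, it also gives
\begin{equation}\label{hyp1}
\|g_t(W)\|_{1+\theta}\le t^{1/(1+\rho\theta)}.
\end{equation}

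\subsection{Two auxiliary lemmas}

A family of sets \emph{covers} a pair $\{i,j\}$ if one of its members contains both indices. The idea of finding small dense sets by a random walk comes from \cite{ABS}, and the link between correlation along edges and large eigenvalues of the walk is used in \cite{BRS}. We need a version for irregular graphs, which we prove directly.

\begin{lemma}\label{LmCover}
Let $r\in(0,1)$, let $k\ge2$ be even, and put $\eta=r^{2k}/2$. Let $(\rho_{ij})$ be an $n\times n$ correlation matrix such that each set $S_i=\{j:\rho_{ij}^2\ge\eta\}$ has at most $D$ elements. Then the pairs $i\ne j$ with $|\rho_{ij}|\ge r$ are covered by a family $\mathcal{B}$ with
\[
\max_{B\in\mathcal{B}}|B|\le2D,\qquad\sum_{B\in\mathcal{B}}|B|\le C_{r,k}\,nD^{1/k}\ln(en).
\]
\end{lemma}

\begin{proof}
Part I: finding one dense set. Let $G$ be a graph with minimum degree at least $d>0$ whose edges are pairs with $|\rho_{ij}|\ge r$. Let $e(B)$ be its number of edges inside $B$, and put $\omega=d\eta/(16kD^{1/k})$. We claim that $e(B)\ge\omega|B|$ for some $B$ with $1\le|B|\le2D$.

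Let $P$ be the transition matrix of simple random walk on $G$, with stationary law $\nu$ proportional to the degrees. By the Schur product theorem, $\rho_{ij}^2=\langle w_i,w_j\rangle$ for unit vectors $w_i$. The operator $P$ is self-adjoint on vector-valued $L^2(\nu)$. In that space $w=(w_i)$ has norm one and $\langle w,Pw\rangle\ge r^2$. As $k$ is even, the spectral theorem and Jensen's inequality give
\[
\sum_{i,j}\nu_iP^k(i,j)\rho_{ij}^2=\langle w,P^kw\rangle\ge r^{2k}=2\eta.
\]
Since $\rho_{ij}^2\le\eta+1_{\{j\in S_i\}}$, some vertex $i$ has $P^k(i,S_i)\ge\eta$.

Suppose the claim is false. Let $A_0$ be the set of vertices of $G$ in $S_i$, and let
\[
A_{l+1}=\{v:P(v,A_l)\ge\eta/(2k)\}.
\]
Assume $|A_l|\le D$, and take $A'\subseteq A_{l+1}$ with $|A'|=\min\{|A_l|,|A_{l+1}|\}$. Counting adjacent ordered pairs in $A'\times A_l$ gives
\[
|A'|\,d\eta/(2k)\le2e(A'\cup A_l)\le4\omega|A_l|,
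\]
so $|A'|\le|A_l|/(2D^{1/k})$. Hence $|A_{l+1}|\le|A_l|/(2D^{1/k})$, which is also true when $A_l$ is empty. By induction, $A_k$ is empty.

A walk from $i$ that lies in $A_0$ at time $k$ must therefore, for some $l<k$, be outside $A_{k-l}$ at time $l$ and inside $A_{k-l-1}$ at time $l+1$. Each of these $k$ events has probability at most $\eta/(2k)$. Thus $P^k(i,S_i)\le\eta/2$, a contradiction.

Part II: greedy covering. Suppose that $u\ge1$ pairs remain uncovered. Successively deleting vertices of degree less than $u/n$ removes fewer than $u$ edges. It therefore leaves a graph with minimum degree at least $u/n$. By Part I, some $B$ with $|B|\le2D$ covers $u'\ge1$ new pairs, where
\[
|B|\le16k\eta^{-1}nD^{1/k}\,u'/u.
\]
Add $B$ to the family and repeat. The sum of the ratios $u'/u$ is at most $\sum_{j\le n^2}j^{-1}\le2\ln(en)$. This completes the proof.
\end{proof}

The second lemma uses the Brownian martingale representation of Gaussian probabilities, as in \cite{Eldan}. Its Part I is a stopped form of the comparison principle of Slepian and Kahane \cite{Slepian,Kahane}. The dyadic argument in Part III is that of Rademacher and Menshov.

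\begin{lemma}\label{LmCount}
Let $X_1,\ldots,X_n$ be standard Normal with correlations $|\rho_{ij}|\le\rho$ for $i\neq j$, and let $\mathcal{B}$ be a family of subsets of $\{1,\ldots,n\}$. Assume either that the $X_i$ are jointly Normal and $\rho<1$, or that they are pairwise Normal and $\mathcal{B}$ is empty. Let $d_i\ge0$ and $N(v)=\sum_i1_{\{X_i\ge x_v+d_i\}}$. For $t\in(0,1)$ and $\theta\in(0,1]$ put
\[
A=t^{1/(1+\rho\theta)}\Big(\sum_{B\in\mathcal{B}}|B|^{1+\theta}\Big)^{1/(1+\theta)},\qquad
S=\sum_{i\ne j\text{ not covered}}|\rho_{ij}|\,\chi_t^{2/(1+|\rho_{ij}|)}.
\]
Then, with $C$ depending only on $\theta$,
\begin{align}
\Prob\{|N(t)-\E N(t)|>K\}&\le C\{(nt+S)K^{-2}+(A/K)^{1+\theta}\}\quad\text{for }K\ge2,\label{La}\\
\E\sup_{0<v\le t}|N(v)-\E N(v)|&\le C\ln^2(e+nt)\,\{\sqrt{nt}+\sqrt S+A\}.\label{Lb}
\end{align}
In the jointly Normal case with all $d_i=0$, we also have
\begin{equation}\label{Lc}
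|\E(1-y)^{N(t)}-(1-yt)^n|\le C(S+A^{1+\theta})\quad\text{for }y\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Consider first the jointly Normal case. Write $X=\xi(1)$, where $\xi$ is a Brownian motion with $d\langle\xi_i,\xi_j\rangle=\rho_{ij}\,du$ and filtration $(\mathcal{F}_u)$. Put $a_i=x_t+d_i$ and $M_i(u)=\Prob(X_i\ge a_i\mid\mathcal{F}_u)$. These martingales are continuous on $[0,1]$. Fix $K\ge\max\{2,A\}$ and define
\[
T=\min\Big\{1,\ \inf\Big\{u:\sum_{i\in B}M_i(u)\ge K\text{ for some }B\in\mathcal{B}\Big\}\Big\}.
\]
Since $\sum_{i\in B}M_i(0)\le|B|t\le A\le K$, continuity gives $\sum_{i\in B}M_i(T)\le K$ for every $B\in\mathcal{B}$.

Part I: covered pairs. We show that
\begin{equation}\label{covered}
\sum_{B\in\mathcal{B}}\ \sum_{i\ne j\in B}\E[M_i(T)M_j(T)]\le12K^{1-\theta}A^{1+\theta},\qquad\Prob(T<1)\le24(A/K)^{1+\theta}.
\end{equation}
For integers $j\ge0$ let $\Psi(j)=\sum_{l=0}^{\lfloor2K\rfloor}(j-1-l)_+$. This function is nondecreasing and convex, $\Psi(0)=\Psi(1)=0$, and
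\[
\Psi(j+2)-2\Psi(j+1)+\Psi(j)=1_{\{j\le2K\}},\qquad\Psi(j)\le\min\{j(j-1),3Kj\}.
\]
Fix $B\in\mathcal{B}$, and let indices range over $B$. For $y\in[0,1]^B$ let $H(y)=\E\Psi(\sum_iJ_i)$, where the $J_i$ are independent Bernoulli variables with means $y_i$. The function $H$ is affine in each variable, and both $H$ and its gradient vanish at $0$. If $\sum_iy_i\le K$, then Markov's inequality gives
\[
\partial_i\partial_jH(y)=\Prob\Big(\sum_{l\ne i,j}J_l\le2K\Big)\ge\frac12\qquad(i\ne j).
\]
Taylor's formula along the segment from $0$ to $y$ yields
\begin{equation}\label{Hlow}
H(y)\ge\frac14\sum_{i\ne j}y_iy_j\quad\text{whenever }\sum_iy_i\le K.
\end{equation}

Let $f(b)=\Psi(\sum_i1_{\{b_i\ge a_i\}})$ for $b\in\mathbb{R}^B$. For $\gamma\in[0,\rho]$, let $Z^\gamma$ be a centred Normal vector with unit variances and all correlations equal to $\gamma$. Put $U_\gamma(u,b)=\E f(b+\sqrt{1-u}\,Z^\gamma)$, which is smooth for $u<1$. Convexity of $\Psi$ makes the mixed second differences of $f$ nonnegative, so $\partial_i\partial_jU_\gamma\ge0$ for $i\ne j$. Differentiating the Normal density gives
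\[
\partial_\gamma U_\gamma=\frac{1-u}{2}\sum_{i\ne j}\partial_i\partial_jU_\gamma\ge0.
\]
Therefore $H(M(u))=U_0(u,\xi(u))\le U_\rho(u,\xi(u))$. By It\^o's formula and the backward heat equation for $U_\rho$, the last process has drift
\[
\frac12\sum_{i\ne j}(\rho_{ij}-\rho)\,\partial_i\partial_jU_\rho(u,\xi(u))\le0.
\]
It is bounded, and it is continuous at $u=1$ because $X_i\ne a_i$ almost surely. Optional stopping gives $\E H(M(T))\le U_\rho(0,0)$.

Given the common factor $W$ of $Z^\rho$, the number of its coordinates above $x_t$ is binomial with parameters $|B|$ and $g_t(W)$. Since $a_i\ge x_t$, the bounds on $\Psi$ imply
\[
U_\rho(0,0)\le\E\min\{|B|^2g_t(W)^2,\ 3K|B|g_t(W)\}\le3K^{1-\theta}|B|^{1+\theta}\,\E g_t(W)^{1+\theta}.
\]
Together with \eqref{Hlow} and \eqref{hyp1}, this proves the first bound in \eqref{covered}. On $\{T<1\}$ some $B$ has $\sum_{i\in B}M_i(T)=K$. For that set, $\sum_{i\ne j\in B}M_i(T)M_j(T)\ge K^2-K\ge K^2/2$. Markov's inequality gives the second bound.

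Part II: stopped variances. Partition $(0,t]$ into at most $2^Q$ intervals, where $Q\ge0$ is an integer. For an interval $I=(v,v']$ of the partition, with $x_0=\infty$, put
\[
M_{i,I}(u)=\Prob(x_{v'}+d_i\le X_i<x_v+d_i\mid\mathcal{F}_u),\qquad Y_I=\sum_{i=1}^n\{M_{i,I}(T)-M_{i,I}(0)\}.
\]
We show that
\begin{equation}\label{var}
\sum_I\E Y_I^2\le nt+12K^{1-\theta}A^{1+\theta}+C(Q+1)S.
\end{equation}
Expand each variance into covariances. The $M_{i,I}$ take values in $[0,1]$ and $\sum_IM_{i,I}=M_i$. So the diagonal terms contribute at most $nt$, and a covered pair contributes at most $\E[M_i(T)M_j(T)]$. The sum of the latter is bounded by \eqref{covered}.

For an uncovered pair, put $\sigma=\sqrt{1-u}$ and $r=|\rho_{ij}|$. We have $dM_{i,I}=F_{i,I}\,d\xi_i$, where
\[
F_{i,I}(u)=\frac1\sigma\phi\Big(\frac{x_{v'}+d_i-\xi_i(u)}\sigma\Big)-\frac1\sigma\phi\Big(\frac{x_v+d_i-\xi_i(u)}\sigma\Big).
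\]
The pair contributes at most $r\int_0^1\sum_I\E|F_{i,I}F_{j,I}|\,du$. We bound the integrand in two ways.

For every finite $y\ge x_t$,
\[
\E\exp\{-(y-\xi_i(u))^2/(2\sigma^2)\}=\sigma e^{-y^2/2}\le\sigma\chi_t.
\]
So \eqref{hyp2} bounds each summand by $4\sigma^{-2}(\sigma\chi_t)^{2/(1+r)}\le4\sigma^{-1}\chi_t^{2/(1+r)}$.

On the other hand, $\sum_I|F_{i,I}|$ is at most the total variation of $y\mapsto\sigma^{-1}\phi((y-\xi_i(u))/\sigma)$ on $[x_t,\infty)$. Hence
\[
\sum_I|F_{i,I}|\le\sigma^{-1}\exp\{-(x_t-\xi_i(u))_+^2/(2\sigma^2)\}.
\]
The exponential has mean at most $2\chi_t$, so \eqref{hyp2} bounds the whole integrand by $4\sigma^{-2}\chi_t^{2/(1+r)}$. Since $\int_0^1\min\{2^Q\sigma^{-1},\sigma^{-2}\}\,du=2+2Q\ln2$, we obtain \eqref{var}.

In the pairwise case, set $T=1$, so that $Y_I$ is a centred count. Each covariance involves only one bivariate Normal pair, for which a Brownian motion can be constructed separately. Thus \eqref{var} holds in that case too.

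Part III: the three inequalities. Inequality \eqref{La} is trivial if $K<A$. Otherwise it follows from \eqref{covered}, \eqref{var} with $Q=0$, and Chebyshev's inequality.

If $nt\le1$, the left side of \eqref{Lb} is at most $2nt\le2\sqrt{nt}$. If $nt>1$, take $Q=\lceil\log_2(nt)\rceil$ and choose $0=v_0<\cdots<v_{2^Q}=t$ with $\E N(v_l)=l2^{-Q}\E N(t)$. By monotonicity, the supremum in \eqref{Lb} exceeds the maximum over the $v_l$ by at most one. Merging adjacent intervals dyadically gives $Q+1$ partitions. Each $(0,v_l]$ is a disjoint union of at most one interval from each of them. Thus, on $\{T=1\}$,
\[
\max_l|N(v_l)-\E N(v_l)|^2\le(Q+1)\sum_{\text{partitions}}\ \sum_IY_I^2.
\]
Put $K_0=(Q+1)^2(2\sqrt{nt}+\sqrt S+A)$. For every $K\ge K_0$, \eqref{covered} and \eqref{var} show that the supremum exceeds $K+1$ with probability at most $C(K_0/K)^{1+\theta}$. Integration over $K$ gives \eqref{Lb}.

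For \eqref{Lc} we may assume $A\le1$ and take $K=2$. Apply It\^o's formula to $\Pi(u)=\prod_i(1-yM_i(u))$. Each bracket $\langle M_i,M_j\rangle$ is monotone, since its derivative has the sign of $\rho_{ij}$. Hence
\[
|\E\Pi(T)-\Pi(0)|\le\sum_{i<j}\E|\langle M_i,M_j\rangle_T|=\sum_{i<j}\big|\E[M_i(T)M_j(T)]-t^2\big|.
\]
Uncovered pairs contribute at most $CS$, by Part II with $Q=0$. Covered pairs contribute at most $CA^{1+\theta}$, by \eqref{covered} and the bound $\sum_B(|B|t)^2\le A^{1+\theta}$. Finally, $|\E\Pi(1)-\E\Pi(T)|\le\Prob(T<1)$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{ThmUnif}}

Put $X_i=(z_i-\mu_i)/\sigma_i$. For $i\in I_{0,m}$ and $t<1$, the event $\{p_i\le t\}$ has the form
\begin{equation}\label{events}
\{X_i\ge x_t+d_i\}\quad\text{or}\quad\{X_i\ge x_{t/2}+d_i\}\cup\{-X_i\ge x_{t/2}+d_i'\},
\end{equation}
where $d_i,d_i'\ge0$ and the union is disjoint. Also $V_m(1)=m_0$ is non-random. We show that each count $N$ of the form in Lemma \ref{LmCount}, taken over $I_{0,m}$, satisfies
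\begin{equation}\label{window}
\frac1{mt}\E\sup_{v\le t}|N(v)-\E N(v)|\le C\frac{\ln^2(e+mt)}{\sqrt{mt}}+Cm^{-\kappa_0(s)+\varepsilon/2}\qquad(t_0/2\le t<1).
\end{equation}
The theorem follows by summing \eqref{window} over the $O(\ln m)$ values $t=2^{-j}\ge t_0/2$, letting $t\uparrow1$ for $j=0$. The first terms sum to the stated order because $\ln(e+2^ly)\le(1+l)\ln(e+y)$.

If $\rho=1$, use \eqref{Lb} with $\mathcal{B}$ empty. Then $S\le C_0m^{2-\beta}\chi_t$ and $\kappa_0(s)=(\beta-s)/2$, so \eqref{chi} gives \eqref{window}.

Let $\rho<1$, and let $\theta>0$ attain the maximum in \eqref{kappa}. Choose $r\in(0,1)$ and an even $k$ with $r,1/k<\varepsilon/4$. Let $D_i=|S_i|$, with $S_i$ as in Lemma \ref{LmCover}. By \eqref{PCS}, $\sum_iD_i\le Cm^{2-\beta}$. Split $I_{0,m}$ into the classes
\[
G_0=\{i:D_i\le m^{1-\beta}\},\qquad G_l=\{i:2^{l-1}m^{1-\beta}<D_i\le2^lm^{1-\beta}\}\quad(l\ge1).
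\]
There are $O(\ln m)$ nonempty classes, and $n_l=|G_l|\le Cm2^{-l}$. Apply Lemma \ref{LmCover} to each nonempty class with $D=2^lm^{1-\beta}\le2m$. Since $\theta\le1$, the resulting family satisfies
\[
\sum_B|B|^{1+\theta}\le Cn_lD^{\theta+1/k}\ln m\le Cm^{1+\theta-\beta\theta+1/k}\ln m.
\]
Its uncovered pairs have $|\rho_{ij}|<r$. As $t\ge cm^{-s}$, the quantities of Lemma \ref{LmCount} for this class obey
\[
\frac A{mt}\le Cm^{-\kappa_0(s)+1/k}\ln m,\qquad
\frac{\sqrt S}{mt}\le Cm^{-\beta/2}t^{-1}\chi_t^{1/(1+r)}\le Cm^{-\beta/2+r}\ln m.
\]
Now sum \eqref{Lb} over the classes. Since $\sum_l\sqrt{n_lt}\le C\sqrt{mt}$ and $\kappa_0(s)\le\beta/2$, we obtain \eqref{window}. This completes the proof.

\subsection{Proof of Theorem \ref{ThmLLN}}

Put $\hat\lambda=\min\{1,\alpha/(1-\hat\pi_{1,m})\}$ and $\lambda_m=\min\{1,\alpha/\pi_{0,m}\}$. Both lie in $[\alpha,1]$, and $|\hat\lambda-\lambda_m|\le\alpha^{-1}|\hat\pi_{1,m}-\pi_{1,m}|$. If $\hat\lambda=1$, then $\hat\tau=1$ and $\hat R_m=m$. Otherwise $\hat\tau$ is the largest fixed point of the nondecreasing map $t\mapsto\hat\lambda\max\{R_m(t),1\}/m$. So, on $\{\hat R_m\ge1\}$,
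\begin{equation}\label{fixed}
\hat\tau=\frac{\hat\lambda\hat R_m}m,\qquad\FDP_m=\hat\lambda\frac{V_m(\hat\tau)}{m\hat\tau},\qquad\alpha_m(\hat\tau)=\min\{\alpha,1-\hat\pi_{1,m}\}.
\end{equation}
Let $h_m(t)=\E V_m(t)/(mt)$. Then $\lambda_mh_m(t)\le\alpha_m^*$, with equality for the point null. For $1\le k\le m$, \eqref{fixed} gives
\begin{equation}\label{key}
|\FDP_m-\lambda_mh_m(\hat\tau)|\le\Gamma_m(\alpha k/m)+\alpha^{-1}|\hat\pi_{1,m}-\pi_{1,m}|\quad\text{on }\{\hat R_m\ge k\}.
\end{equation}

First, choose non-random $k_m\to\infty$ with $k_m\ge m^{1-s}$ and $\Prob(\hat R_m\ge k_m)\to1$. By Theorem \ref{ThmUnif}, the right side of \eqref{key} with $k=k_m$ tends to zero in probability. Since the FDP is bounded, part 1 and the first assertion of part 2 follow.

Second, assume the further conditions of part 2 and put $\tau_m=\lambda_mr_m/m$. By \eqref{fixed} and \eqref{condLog}, $\ln(e/\hat\tau)/\ln(e/\tau_m)\to1$ in probability. Moreover, for some $\delta>0$, both thresholds are at most $1-\delta$ with probability tending to one. For $d\ge0$ let
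\[
f_d(v)=\frac{\bPhi(x_v+d)}v=\exp\Big\{-\int_{x_v}^{x_v+d}\psi(x)\,dx\Big\}.
\]
Using $0<\psi'<1$ and $v\,dx_v/dv=-1/\psi(x_v)$, we get
\[
|vf_d'(v)|\le\frac{d\,e^{-d\psi(x_v)}}{\psi(x_v)}\le\frac1{\psi(x_v)^2}\le\frac{C_\delta}{\ln(e/v)}\qquad(0<v\le1-\delta),
\]
uniformly in $d$. By \eqref{events}, it follows that
\[
|h_m(t)-h_m(t')|\le C_\delta|\ln\ln(e/t)-\ln\ln(e/t')|\qquad(0<t,t'\le1-\delta).
\]
Thus $\FDP_m-\lambda_mh_m(\tau_m)\to0$ in probability. The centring is non-random and the FDP is bounded, so $q_m-\lambda_mh_m(\tau_m)\to0$. This proves part 2.

Third, in the setting of part 3, fix $\delta\in(0,1)$ and put $n_j=\lceil(1+\delta)^j\rceil$ and $t_j=\alpha n_{j+1}^{-s}$. Since $s<1$, Theorem \ref{ThmUnif} gives
\[
\sum_j\E\{\Gamma_{n_j}(t_j)+\Gamma_{n_{j+1}}(t_j)\}<\infty.
\]
So both random variables in the sum tend to zero almost surely. For $n_j\le m<n_{j+1}$ we have $V_{n_j}(t)\le V_m(t)\le V_{n_{j+1}}(t)$, and the means of the outer terms differ by at most $(n_{j+1}-n_j)t$. Hence $\limsup_m\Gamma_m(\alpha m^{-s})\le\delta$ almost surely. Let $\delta\downarrow0$ along a sequence, and repeat the first two steps with $k=m^{1-s}$ in \eqref{key}. This completes the proof.

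\subsection{Proof of Theorem \ref{ThmFail}}

Both lower bounds use the following \emph{block model with correlation $\gamma$}, in which $m_0/m\to1$. Split the nulls into $L=\lfloor m_0^\beta\rfloor$ blocks whose sizes $D_l$ differ by at most one. In block $l$ put $z_i=\sqrt\gamma W_l+\sqrt{1-\gamma}Z_i$, where all $W_l$ and $Z_i$ are independent standard Normal. Add $k=\lceil m^{1-s}\rceil$ independent \emph{strong signals} with law $\mathcal{N}(m,1)$. With probability $1-o(m^{-1})$ all their p-values are at most $\alpha/m$, and then $\hat R_m\ge k$ and $\hat\tau\ge\alpha k/m$.

Here $\gamma=\beta/s$, so $\gamma\le\rho$ and $\gamma<1$. Put
\[
x^*=\sqrt{2s\ln m},\qquad w^*=\sqrt\gamma x^*=\sqrt{2\beta\ln m},\qquad s'=s(3+\gamma)/4\in(\beta,s).
\]
Add also $k'=\lceil m^{1-s'}\rceil$ \emph{moderate signals}
\[
z_i=(1+\gamma)x^*/2+\sqrt\gamma W+\sqrt{1-\gamma}Z_i,
\]
with a further independent standard Normal factor $W$, the same for all $m$. Each row of the full correlation matrix has $O(m^{1-\beta})$ nonzero entries, so \eqref{PCS} holds.

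Part I: the nulls. Fix $0<s_1<\beta$ and $s<s_2<1$. We show that
\begin{equation}\label{profile}
\sup_{m^{-s_2}\le t\le m^{-s_1}}\Big|\frac{V_m(t)}{m_0t}-\Phi\Big(\frac{w^*-\sqrt\gamma x_t}{\sqrt{1-\gamma}}\Big)\Big|\to0\quad\text{in probability.}
\end{equation}
This is a uniform version of a truncation familiar from the random energy model \cite{BKL,BBM}.

Let $G_t(w)=t^{-1}\bPhi((x_t-\sqrt\gamma w)/\sqrt{1-\gamma})$. For $i$ in block $l$, the function $G_t\phi$ is the density of $W_l$ given $z_i\ge x_t$. Given $z_i$, the law of $W_l$ is $\mathcal{N}(\sqrt\gamma z_i,1-\gamma)$, and the conditional overshoot $z_i-x_t$ has mean $O(1/x_t)$. Hence $G_t\phi\le C$, and, uniformly in the stated range,
\[
\int_{-\infty}^{w^*}G_t\phi=\Phi\Big(\frac{w^*-\sqrt\gamma x_t}{\sqrt{1-\gamma}}\Big)+o(1).
\]

Fix $\delta\in(0,1)$ and take a geometric grid of $O(\ln m)$ values of $t$ with ratio $1+\delta$. Given the factors, $V_m(t)/(m_0t)$ has mean $\sum_l(D_l/m_0)G_t(W_l)$. Its expected conditional variance is at most $1/(m_0t)$, so it may be replaced by this mean uniformly on the grid. Split the mean according to the value of $W_l$.
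\begin{itemize}
\item With probability tending to one no $W_l$ exceeds $w^*$, since $L\bPhi(w^*)\to0$.
\item The terms with $w^*-\delta<W_l\le w^*$ sum to at most $C\sum_l(D_l/m_0)1_{\{w^*-\delta<W_l\le w^*\}}/\phi(W_l)$, simultaneously for all $t$. This bound has mean $C\delta$.
\item The sum of the terms with $W_l\le w^*-\delta$ has mean within $C\delta$ of $\int_{-\infty}^{w^*}G_t\phi$. As $G_t$ is increasing and $\E G_t(W_l)=1$, its variance is at most $CL^{-1}G_t(w^*-\delta)\le Ce^{-\delta w^*}=o(1/\ln m)$.
\end{itemize}
Apply Chebyshev's inequality on the grid and Markov's inequality to the second item. Between grid points, $V_m$ is monotone and $x_t$ changes by $o(1)$. Letting $\delta\downarrow0$ proves \eqref{profile}.

Part II: the threshold. By Theorem \ref{ThmUnif} and $k+k'=o(m^{1-s_1})$, we have $R_m(t)\le(1+o_P(1))mt$ uniformly in $t\ge m^{-s_1}$. But $\hat R_m=m\hat\tau/\hat\lambda$ and $\hat\lambda\to\alpha<1$ in probability. Therefore $\alpha m^{-s}\le\hat\tau<m^{-s_1}$ with probability tending to one. For large $m$ this places $x_{\hat\tau}$ in the interval $\mathcal{I}_m=[x_{m^{-s_1}},x^*+1]$.

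Let $N'(x)$ count the moderate signals above $x$. Given $W$, it is binomial with mean
\[
\bar N(x)=k'\,\bPhi\Big(\frac{x-(1+\gamma)x^*/2-\sqrt\gamma W}{\sqrt{1-\gamma}}\Big).
\]
Chebyshev's inequality at the points where $\bar N(x)=\delta k(1+\delta)^j$, $j\ge0$, together with monotonicity, shows that $\sup_x|N'(x)-\bar N(x)|/(k+\bar N(x))\to0$ in probability. Put
\[
\Lambda(x)=\frac{k+\bar N(x)}{m\bPhi(x)}.
\]
The number of true rejections equals $m\hat\tau/\hat\lambda-V_m(\hat\tau)$. So \eqref{profile} places $\Lambda(x_{\hat\tau})$ between $\alpha^{-1}-1-o_P(1)$ and $\alpha^{-1}+o_P(1)$.

Fix a value of $W$. The bounds $x\le\psi(x)\le x_++1$ show that the logarithmic derivative of $\bar N(x)/\bPhi(x)$ on $\mathcal{I}_m$ is at least
\[
x-\frac{(x-(1+\gamma)x^*/2)_+}{1-\gamma}-O(1)\ge\frac x2-O(1).
\]
Hence $\Lambda$ is increasing on $\mathcal{I}_m$ for large $m$. For fixed $y$, Mills' ratio and the choice of $s'$ give
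\[
\frac{\ln\Lambda(x^*+y)}{x^*}\to\max\Big\{y,\frac{y+\sqrt\gamma W}2\Big\}.
\]
The limit is strictly increasing in $y$ and vanishes at $y=-\sqrt\gamma W_+$. Since $\ln\Lambda(x_{\hat\tau})$ is bounded in probability, $x_{\hat\tau}-x^*\to-\sqrt\gamma W_+$ in probability.

Substitution into \eqref{profile} and \eqref{fixed} gives the stated limit of $\FDP_m$. This limit is non-degenerate and has mean less than $\alpha$, whereas $\alpha_m(\hat\tau)\to\alpha$. This completes the proof.

\subsection{Proof of Theorem \ref{ThmRate}}

The bound \eqref{rateUp} follows from \eqref{key} with $k=m^{1-s}$ and Theorem \ref{ThmUnif}.

For the converse, take the block model with correlation $\rho$, whose only non-nulls are the $k$ strong signals. Write $\kappa=\kappa(s)$ and $\kappa_0=\kappa_0(s)$, and let $\theta>0$ attain the maximum in \eqref{kappa}. For large $m$ we have $\alpha_m^*=\alpha$.

Part I: a fixed threshold. Let $t$ be of exact order $m^{-s}$ and put $Y=V_m(t)-m_0t$. We show that
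\begin{equation}\label{moments}
\|Y\|_{1+\theta}\le Cm^{1-s-\kappa},\qquad\E|Y|\ge m^{1-s-\kappa-o(1)}.
\end{equation}
Write $Y=Y_1+Y_2$, where $Y_1=\sum_lD_l\{g_t(W_l)-t\}$ is the conditional mean given the factors. The Marcinkiewicz--Zygmund inequality states that, for $p\ge1$ and independent centred $U_l$, the norms $\|\sum_lU_l\|_p$ and $\|(\sum_lU_l^2)^{1/2}\|_p$ are comparable, with constants depending only on $p$. Together with \eqref{hyp1} and $1+\theta\le2$, it gives
\[
\|Y_1\|_{1+\theta}\le CL^{1/(1+\theta)}m^{1-\beta}t^{1/(1+\rho\theta)}\le Cm^{1-s-\kappa_0}.
\]
Also $\E Y_2^2\le m_0t$. This proves the first bound in \eqref{moments}.

For the second bound, Jensen's inequality gives $\E|Y|\ge\E|Y_1|$, and hence $\E|Y|\ge\E|Y_2|/2$. Put $a=\min\{\beta,4\rho s/(1+\rho)^2\}$ and $w=\sqrt{2a\ln m}$. For $\rho<1$, Mills' ratio and the two cases of \eqref{kappaExp} give
\[
g_t(w)=m^{-(\sqrt s-\sqrt{\rho a})^2/(1-\rho)+o(1)}=m^{-s-\kappa_0+(\beta+a)/2+o(1)}.
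\]
The last expression is also valid for $\rho=1$, when $a=s$ and $g_t(w)=1$ for large $m$. Since $\kappa_0\le\beta/2$, we have $g_t(w)/t\to\infty$. The number $J$ of factors above $w$ is binomial with mean $m^{\beta-a+o(1)}$, so $\E\sqrt J\ge m^{(\beta-a)/2-o(1)}$. The Marcinkiewicz--Zygmund inequality with $p=1$ yields
\[
\E|Y_1|\ge c\,m^{1-\beta}\{g_t(w)-t\}\,\E\sqrt J\ge m^{1-s-\kappa_0-o(1)}.
\]
This suffices when $\rho=1$, because then $\kappa=\kappa_0$.

When $\rho<1$, the conditional variance of $Y_2$ is
\[
\sum_lD_lg_t(W_l)\{1-g_t(W_l)\}\ge\frac12(m_0t+Y_1)-\frac12\sum_lD_l1_{\{g_t(W_l)>1/2\}}.
\]
Here $Y_1=o_P(mt)$, and the last sum has mean $m_0\bPhi(x_t/\sqrt\rho)=o(mt)$. So the conditional variance exceeds $m_0t/4$ with probability tending to one. Given the factors, $Y_2$ is a sum of independent centred Bernoulli variables, and the central limit theorem gives $\E|Y_2|\ge c\sqrt{mt}$. This proves \eqref{moments}.

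Part II: the FDP. Fix $\varepsilon>0$ and put
\[
\Delta=m^{1-s-\kappa-\varepsilon},\qquad j=\Big\lceil\frac{k+\Delta}{1-\alpha}\Big\rceil,\qquad t=\frac{\alpha j}{m_0}.
\]
Since $\E Y_+=\E|Y|/2$, H\"older's inequality gives
\[
\E|Y|/4\le\|Y\|_{1+\theta}\,\Prob(Y\ge\E|Y|/4)^{\theta/(1+\theta)}.
\]
By \eqref{moments} and $1-s-\kappa>0$, it follows that $\Prob(Y\ge\Delta+1)\ge m^{-o(1)}$. On this event, except with probability $o(m^{-1})$, we have $R_m(t)\ge k+\alpha j+\Delta+1\ge j$. Then $\alpha_m(t)\le\alpha$, so $\hat R_m\ge j$ and
\[
\FDP_m\ge1-k/j\ge\alpha+\Delta/j.
\]
Therefore $\E|\FDP_m-\alpha|\ge m^{-\kappa-\varepsilon-o(1)}$. As $\varepsilon$ is arbitrary, this and \eqref{rateUp} complete the proof.

\subsection{Proof of Corollary \ref{CorNbr}}

Since $1-\zeta>\rho$, we can choose $\theta\in(0,1]$ such that
\[
c_2=\frac{(1-\zeta)\theta}{1+\theta}-\frac{\rho\theta}{1+\rho\theta}>0.
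\]
Choose an even $k$ with $1/k<c_2/2$, and $r$ with $0<2r<1-\zeta$. For large $m$, Lemma \ref{LmCover} applies with $D=m^\zeta$. Fix $y>0$, and split the uncovered pairs according to whether $|\rho_{ij}|\ge(\ln m)^{-2-c_1}$. By \eqref{chi}, uniformly in $t\in[y/m,1)$,
\[
\frac A{mt}\le Cm^{-c_2/2},\qquad\frac S{(mt)^2}\le Cm^{\zeta-1+2r}\ln m+C(\ln m)^{-1-c_1}.
\]
At $t=y/m$ both $A$ and $S$ tend to zero. So \eqref{Lc} gives convergence of the generating functions, and assertion 2 follows.

Next let $mt_0\to\infty$ and fix $\delta\in(0,1)$. Apply \eqref{La} to each tail count, with $K=\delta mt$, at the points $t=(1+\delta)^{-j}\ge t_0/4$, $j\ge1$. The probabilities sum to at most $C_\delta\{(mt_0)^{-1}+(\ln m)^{-c_1}\}$. Monotonicity between these points shows that $\Gamma_m(t_0)\to0$ in probability. Assertion 1 now follows from \eqref{key}.

Finally, if $\zeta>1-\rho$, choose a positive $\beta\in(1-\zeta,\rho)$ and put $s=\beta/\rho$. The example of Theorem \ref{ThmFail} has $O(m^{1-\beta})=o(m^\zeta)$ nonzero entries in each row and violates assertion 1. This completes the proof.

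\subsection{Proof of Corollary \ref{CorProp}}

With $t=m^{-s}$ we have
\[
\tilde\pi_{1,m}-\pi_{1,m}=\frac{V_m(t)-m_0t}m-\pi_{1,m}t-\frac1m\sum_{i\notin I_{0,m}}1_{\{p_i>t\}}.
\]
By Theorem \ref{ThmUnif}, the first term has absolute mean at most $m^{-s-\kappa(s)+o(1)}=o(\pi_{1,m})$. The second term is $o(\pi_{1,m})$. Since $x_{t/2}\le\sqrt{2s\ln m}$, we have $\max_{i\notin I_{0,m}}\Prob(p_i>t)\to0$. So the last term also has absolute mean $o(\pi_{1,m})$. This completes the proof.

\end{document}
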